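# MINIMAX RATES FOR A PANEL TRANSFORMATION MODEL WITH INCIDENTAL SCALE PARAMETERS

Claude

*Autonomous unpublished manuscript*

In the panel model with agent-specific monotonic transformations and normal errors, the rank likelihood of [*Ann. Statist.* **37** (2009) 3660–3696] yields a root-$N$ consistent estimator when all agents have the same error variance. This paper asks how well the direction of the slope can be estimated when they do not. The error scales lie in a fixed nondegenerate interval, however short, and may depend on the regressors in any way. There are at least two regressors. Their within-agent deviations are bounded and have a bounded density that is bounded below near zero.

We show that no estimator, invariant or not, is uniformly root-$N$ consistent for any fixed number of periods $T$. The minimax rate is $N^{-1/3}$ for two periods and $N^{-5/12}$ for three. For large $T$, the exponent falls short of $1/2$ by an amount between $(T!)^{-3-o(1)}$ and $(T!)^{-1+o(1)}$. The lower bounds rest on the linear independence of the $T!$ normal ranking probabilities along almost every ray. The upper bounds use agents whose indices are nearly tied.

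**1. Introduction.** Invariance is one of the few devices that remove incidental parameters exactly. Moreira [16] applies it to the transformation model

$$(1.1)\qquad \eta_i(y_{it})=x_{it}'\beta+u_{it},\qquad u_{it}\overset{\text{ind}}{\sim}N(\alpha_i,\sigma_i^2),$$

in which each of $N$ agents is observed for $T$ periods and has its own increasing function $\eta_i$. The within-agent ranks are a maximal invariant. After setting $\alpha_i=0$ and $\sigma_i=1$, that paper obtains a root-$N$ consistent maximum invariant likelihood estimator (MILE).

These two restrictions are presented there as normalizations. The location can indeed be absorbed into $\eta_i$. The scale cannot, because dividing (1.1) by $\sigma_i$ turns $\beta$ into $\beta/\sigma_i$. Unless the $\sigma_i$ are equal, one incidental parameter per agent survives the reduction to ranks.

This paper asks how well the direction of $\beta$ can be estimated in (1.1) as written. Two answers suggest themselves. With $T!$ ranking probabilities and one scalar to eliminate, an exact moment condition might exist for large $T$ and restore the root-$N$ rate. Alternatively, nothing might improve on the cube-root rate of maximum score. For every $T\ge3$, both answers are wrong.

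Maximum score methods for panels and rankings [1, 14, 18] allow agent-specific scales and converge at the cube-root rate [12]. Their smoothed versions are faster. However, they need outcome probabilities to be smooth in the regressors after the incidental parameters are integrated out (see [11]), which restricts the fixed effects. We impose no such condition.

The closest earlier result is that of Chen and Khan [6], who take the scale to be an unknown function of the regressors. They find zero information for binary responses and a root-$N$ estimator for ordered responses with three or more categories. Our case $T=2$ is a binary response model and is essentially known. Chamberlain [5] proves a related impossibility theorem for two-period binary panels with additive effects. We know of no earlier minimax result for (1.1) with $T\ge3$.

Section 2 sets out the model and shows that MILE can be inconsistent. It also shows that two-point lower bounds for the ranks apply to all estimators.

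Section 3 proves that, for almost every vector of indices, no nonzero function of the ranks has mean zero at every scale. Functional differencing [3] of the ranks therefore fails for every $T$. A quantitative version of this fact gives the lower bounds.

Section 4 constructs estimators from approximate moment conditions. Such conditions are studied in general by [8] and [4], and localization on agents with little time variation appears in [9]. Here we localize on nearly tied indices and cancel many terms of the expansion in $1/\sigma_i$.

Section 5 combines the bounds, and Section 6 concludes. Proofs are in the Appendix.

**2. The model and the invariant likelihood.** Fix $T\ge2$ and $K\ge2$. In (1.1), $\beta$ is a unit vector in $\mathbb R^K$ and $\eta_i$ is an increasing homeomorphism of $\mathbb R$. Let $\tau_i=1/\sigma_i$, $d=T-1$ and $V=\{z\in\mathbb R^T:1_T'z=0\}$. Let $x_i$ be the $T\times K$ matrix of regressors. Subtracting its column means gives $X_i\in V^K$.

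ASSUMPTION 2.1. (a) Agents are independent and the $x_i$ have a common law. The parameters $(\eta_i,\alpha_i,\tau_i)$ may be constant or random, and may depend on $i$ and on $x_i$ in any way. They satisfy $\tau_i\in J=[\tau_0,\tau_1]$, where $0<\tau_0<\tau_1<\infty$. Model (1.1) holds conditionally on $x_i$ and these parameters.

(b) $X_i$ is bounded and has a bounded density on $V^K$, which is bounded away from zero near the origin.

DEFINITION 2.1. For a given law of $x_i$, the minimax risk is

$$R_N=\inf_{\widehat\beta}\ \sup E\|\widehat\beta-\beta\|.$$

The infimum is over all functions of $(x_i,y_i)_{i\le N}$. The supremum is over $\beta$ and the incidental parameters allowed by Assumption 2.1(a).

Assumption 2.1 holds throughout unless we say otherwise. The letters $C$ and $c_0$ denote positive constants that may change from line to line. They may depend on $T$, $K$, $J$ and the law of $x_i$, but not on $N$.

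Let $M_i$ be the vector of ranks of $y_{i1},\dots,y_{iT}$. Let $p_\pi(\mu)$ be the probability that an $N(\mu,I_T)$ vector has ranks $\pi$, and write $p=(p_\pi)_\pi$. Then

$$P(M_i=\pi\mid x_i,\eta_i,\alpha_i,\tau_i)=p_\pi(\tau_iX_i\beta).$$

The MILE $\widehat b$ maximizes $\sum_i\ln p_{M_i}(X_ib)$ over $b\in\mathbb R^K$. Unequal scales affect its direction as well as its length.

PROPOSITION 2.1. *For every $\beta$, there is an i.i.d. specification of the incidental parameters under which $\widehat b/\|\widehat b\|$ converges in probability to a vector other than $\beta$.*

Given $X\beta=\mu$, the possible laws of the ranks form the convex hull $\mathcal C(\mu)$ of $\{p(\tau\mu):\tau\in J\}$. Let $D(\mu,\tilde\mu)$ be the least Euclidean distance between $\mathcal C(\mu)$ and $\mathcal C(\tilde\mu)$, and put

$$\omega^2(\beta,b)=E\,D(X\beta,Xb)^2.$$

LEMMA 2.1. *Suppose Assumption 2.1(a) holds and $X$ is bounded. If unit vectors $\beta$ and $b$ satisfy $N\omega^2(\beta,b)\le1$, then $R_N\ge c_0\|\beta-b\|$.*

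*Comment.* The hypothesis concerns only the ranks, while the conclusion covers every estimator. The proof chooses random $\eta_i$ that hide everything except the ranks. A similar reduction is made in [19]. The use of Ramsey's theorem for this purpose goes back to [15], and [10] gives explicit constructions.

**3. Lower bounds.** We identify a function of the ranks with a vector $c\in\mathbb R^{T!}$. Its mean

$$f_c(\mu)=\sum_\pi c_\pi p_\pi(\mu)=\sum_{k\ge0}f_{c,k}(\mu)$$

is entire in $\mu$. Here $f_{c,k}$ is the homogeneous part of degree $k$. The *order* of an analytic function of $\tau$ means its order of vanishing at zero.

DEFINITION 3.1. For a partition of $\{1,\dots,T\}$, consider the within-block sum of squares of $\mu\in V$. We call $\mu$ *separated* if distinct partitions give distinct sums of squares.

These quadratic forms have distinct null spaces, so almost every $\mu$ is separated. Let $n_T\le2^{T-1}T!$ be the number of ordered partitions of $\{1,\dots,T\}$.

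THEOREM 3.1. *If $\mu$ is separated and $c\neq0$, then $\tau\mapsto f_c(\tau\mu)$ has order less than $n_T^2$. In particular, the $T!$ functions $\tau\mapsto p_\pi(\tau\mu)$ are linearly independent on every nondegenerate interval.*

*Comment.* The proof uses a differential system for normal probabilities of polyhedra of the kind studied in [13]. Its last step is the determinant argument of Shidlovskii's lemma [17].

Linear independence allows a change in the law of $\tau_i$ to imitate a small change in $\beta$. The size of the changes that can be imitated is governed by

$$\rho(\mu)=\min_{\|c\|=1}\int_J|f_c(\tau\mu)|\,d\tau .$$

LEMMA 3.1. *If $X$ is bounded and $\|\beta-b\|=\delta$, then*

$$\omega^2(\beta,b)\le C\delta^2\,P\{\rho(X\beta)\le C\delta\}.$$

COROLLARY 3.1. *In place of Assumption 2.1(b), suppose that $X$ has compact support and that, for some $\beta$, the vector $X\beta$ is separated throughout the support. Then $R_N$ is bounded away from zero.*

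Thus uniform consistency requires indices near the null set on which separation fails. Assumption 2.1(b) supplies such indices, but too few for the parametric rate.

THEOREM 3.2. *Let $\kappa_2=1$, $\kappa_3=2/5$ and $\kappa_T=4^{-T}(T!)^{-3}$ for $T\ge4$. Then*

$$R_N\ge c_0N^{-1/(2+\kappa_T)}.$$

*Comments.* 1. The exponent does not depend on the length of $J$. Any fixed amount of heteroskedasticity rules out the root-$N$ rate.

2. The least favorable scales depend on $x_i$, as fixed effects may. The theorem says nothing about scales that are independent of the regressors.

**4. Estimation from nearly tied indices.** When $X_i\beta$ is small, the first Taylor coefficients of $\tau\mapsto f_c(\tau X_i\beta)$ nearly determine this function on $J$. We choose $c$ to cancel them while retaining sensitivity to $\beta$.

DEFINITION 4.1. A *rank kernel of order $q\ge1$* is a smooth, compactly supported map $w\mapsto c(w)$ from $V$ to $\mathbb R^{T!}$ such that:

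(a) $f_{c(w),k}(w)=0$ for all $w$ and all $k<q$, and

(b) $g(w)=\nabla f_{c(w)}(0)\in V$ is not identically zero. The gradient is taken with $c(w)$ held fixed.

Let $\widetilde\beta$ be the maximum score estimator, which maximizes

$$\sum_i\operatorname{sgn}(y_{i2}-y_{i1})\operatorname{sgn}\{(x_{i2}-x_{i1})'b\}$$

over unit vectors. Put $h=N^{-1/(2q+d)}$ and

$$\Psi_N(b)=\frac1{Nh^d}\sum_{i=1}^NX_i'\,g(X_ib/h)\;c_{M_i}(X_ib/h).$$

Define $\widehat\beta$ as a minimizer of $\|\Psi_N(b)\|$ over unit vectors with $\|b-\widetilde\beta\|\le1/\ln N$. This estimator uses neither $J$ nor the law of $x_i$.

THEOREM 4.1. *For a fixed rank kernel of order $q$, $E\|\widehat\beta-\beta\|=O(N^{-q/(2q+T-1)})$, uniformly in $\beta$ and the incidental parameters.*

Divided differences give an explicit kernel. For a pair $e=(s,t)$ with $s<t$, write $a_e=w_t-w_s$ and $S_e=\operatorname{sgn}(y_t-y_s)$. Let $\chi\not\equiv0$ be smooth, with compact support in the set where the $a_e^2$ are nonzero and distinct.

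PROPOSITION 4.1. *The statistic*

$$(4.1)\qquad \chi(w)\sum_e\frac{S_e}{a_e\prod_{\tilde e\ne e}(a_e^2-a_{\tilde e}^2)}$$

*is a rank kernel of order $T^2-T-1$.*

*Comment.* For $T=2,3,4,5$, the resulting exponents are $1/3$, $5/12$, $11/25$ and $19/42$.

The kernel (4.1) is linear in pairwise comparisons. Complete rankings allow far higher orders.

THEOREM 4.2. *There are rank kernels of orders $q_T\ge T^2-T-1$ with $q_T\ge(T!)^{1-o(1)}$ as $T\to\infty$.*

**5. The minimax rate.** The next theorem collects the results. In each part, $T$ is fixed as $N\to\infty$.

THEOREM 5.1. (a) *$R_N\asymp N^{-1/3}$ if $T=2$, and $R_N\asymp N^{-5/12}$ if $T=3$.*

(b) *For every $T$, there are positive numbers $\underline\epsilon_T\le\overline\epsilon_T$, depending only on $T$, such that*

$$c_0N^{-1/2+\underline\epsilon_T}\le R_N\le CN^{-1/2+\overline\epsilon_T}.$$

*As $T\to\infty$, they satisfy $\underline\epsilon_T\ge(T!)^{-3-o(1)}$ and $\overline\epsilon_T\le(T!)^{-1+o(1)}$.*

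(c) *Suppose also that the support of $X$ is a Euclidean ball centered at zero, on which its density is bounded away from zero. Then there is a rational $r<1/2$ such that $N^rR_N$ lies between two powers of $\ln N$ for large $N$.*

*Comments.* 1. The estimator based on (4.1) is rate optimal for $T\le3$. By part (b), its guaranteed rate is not optimal for large $T$.

2. The proof of part (c) constructs an estimator that is optimal up to logarithms for every $T$, using the testing method of [2]. This estimator requires $J$. For $T\ge4$, we do not exclude that $r$ depends on $K$, $J$ and the radius of the ball.

**6. Conclusion.** Ranks remove an infinite-dimensional incidental parameter from model (1.1), but they leave the scale. Under our assumptions, this scalar makes uniform root-$N$ estimation impossible at every panel length. The loss in the exponent is $1/6$ with two periods and $1/12$ with three, and it vanishes factorially in $T$.

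We have not determined the exponent for $T\ge4$. Counting equations in Definition 4.1 suggests that the highest order of a kernel is $T!-1$. This leads to the conjecture

$$r=\frac{T!-1}{2\,T!+T-3},$$

which Theorem 5.1 confirms for $T=2$ and $T=3$.

## APPENDIX OF PROOFS

**Proofs of results stated in Section 2.**

PROOF OF PROPOSITION 2.1. For a Borel set $B$ and small $t\ge0$, let $\tau=\tau_1$ with conditional probability $t1_B(X)$, and let $\tau=\tau_0$ otherwise. Each $p_\pi$ is a convolution of log-concave functions, so the log-likelihood is concave.

At $t=0$, its expectation is maximized at $\tau_0\beta$, with Hessian $-\mathcal I$. The matrix $\mathcal I$ is positive definite, because a direction that leaves all pairwise probabilities stationary is annihilated by $X$. By concavity and the implicit function theorem, $\widehat b\to_p b_t$ for small $t$, where

$$\frac{db_t}{dt}\Big|_{t=0}=\mathcal I^{-1}E[1_B(X)X'v(X\beta)],\qquad v(\mu)=\sum_\pi p_\pi(\tau_1\mu)(\nabla\ln p_\pi)(\tau_0\mu).$$

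It suffices to find $B$ for which this derivative is not proportional to $\beta$. If there is none, then $X'v(X\beta)$ is almost surely proportional to $\mathcal I\beta$.

For $\mu\ne0$, the concave function $\tau\mapsto\sum_\pi p_\pi(\tau_1\mu)\ln p_\pi(\tau\mu)$ has the unique maximizer $\tau_1$. Its derivative at $\tau_0$ is therefore positive and equals $\mu'v(\mu)$. In particular, $v(\mu)\neq0$.

Given $X\beta=\mu$, the component of $X'v(\mu)$ along $\beta$ is fixed, while the orthogonal component has a density. Since $\beta'\mathcal I\beta>0$, only one value of the orthogonal component gives proportionality to $\mathcal I\beta$. This is a contradiction. $\square$

PROOF OF LEMMA 2.1. Take $\alpha_i=0$. Choose, measurably in $X$, two laws of $\tau$ that attain $D(X\beta,Xb)$. All ranking probabilities are bounded below, so the Kullback–Leibler divergence between the two laws of $(x,M)$ is at most $C\omega^2$. The two laws of $(x_i,M_i)_{i\le N}$ are thus within total variation distance $1-c_0$. It remains to choose the $\eta_i$.

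Fix a small $\varepsilon>0$ and $n\ge T$. We claim that there are random integers $s_1<\dots<s_n$ with the following property: for every $T$-subset $I$ of $\{1,\dots,n\}$, the law of $s_I$ is within $\varepsilon$ in total variation of the law of $s_{I_0}$, where $I_0=\{1,\dots,T\}$.

To see this, let $k_I$ be arbitrary $[0,1]$-valued functions on the $T$-subsets of $\{1,\dots,m\}$. Color each such subset by the values of all the $k_I$, rounded down to multiples of $\varepsilon/\binom nT$. By Ramsey's theorem, for an $m$ that does not depend on the $k_I$, some $n$-subset $s$ has all its $T$-subsets of one color. For this $s$,

$$\sum_I\{k_I(s_I)-k_I(s_{I_0})\}\le\varepsilon.$$

The minimax theorem gives a random $s$ for which this holds in expectation for all $(k_I)$ at once. This proves the claim.

Let $z_t=\eta(y_t)$ denote the latent outcomes. Choose disjoint compact intervals $A_1<\dots<A_n$ such that, under both hypotheses, $z_1,\dots,z_T$ fall in distinct intervals with probability at least $1-\varepsilon$. On $A_j$, define

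$$\psi(z)=s_j+U_j/2+\lambda(z-\min A_j),$$

where the $U_j$ are independent uniforms on $[0,1]$ and $0<\lambda|A_j|\le\varepsilon/T$. Extend $\psi$ piecewise linearly to a homeomorphism. Let $\eta=\psi^{-1}$, drawn independently for each agent.

Given $z$ with coordinates in distinct intervals, the law of the ordered outcomes is within $3\varepsilon$ of that of $(s_j+U_j/2)_{j\le T}$. Hence, up to an error of $4\varepsilon$, the outcome $y$ is generated from $M$ by a Markov kernel common to both hypotheses. The laws of the full samples are within $1-c_0+8N\varepsilon$ of each other. Take $\varepsilon\le c_0/(16N)$ and apply Le Cam's two-point bound. $\square$

**Proofs of results stated in Section 3.**

PROOF OF THEOREM 3.1. The hyperplanes $z_s=z_t$ divide $V$ into $n_T$ relatively open faces $F$, one for each ordered partition. The squared distance $s_F$ from $\mu$ to the span of $F$ is the within-block sum of squares. Define

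$$\gamma_F(\tau)=\int_F\exp(-\|z-\tau\mu\|^2/2)\,dz,$$

using Lebesgue measure on the span of $F$ and unit mass for $F=\{0\}$. The divergence theorem gives

$$(A.1)\qquad \gamma_F'=-\tau s_F\gamma_F+\sum_Ga_{GF}\gamma_G .$$

The sum is over the facets $G$ of $F$, and $a_{GF}$ is the inner product of $\mu$ with the inward unit normal to $G$ in the span of $F$. We have $s_G=s_F+a_{GF}^2$, so separation implies $a_{GF}\neq0$.

Let $E$ be the real vector space with basis $(e_F)$. Set $Se_F=s_Fe_F$ and $Ae_F=\sum_Ga_{GF}e_G$. Let $E(\tau)$ denote the vectors with entries in the field $\mathbb R(\tau)$ of rational functions, and put

$$\partial v=dv/d\tau-\tau Sv+Av.$$

By (A.1), the derivative of $\langle v,\gamma\rangle=\sum_Fv_F\gamma_F$ is $\langle\partial v,\gamma\rangle$.

*Step 1. Every nonzero $\partial$-stable subspace $\mathcal N$ of $E(\tau)$ contains a constant eigenvector $v$ of $S$ with $Av=0$. Moreover, $\mathcal N$ has a basis of constant vectors.*

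We use only two facts: $S$ is diagonalizable, and $A$ maps each eigenspace $E_s$ into the sum of those with larger eigenvalues.

Let $\lambda$ be the largest eigenvalue for which $\mathcal N_\lambda=\mathcal N\cap\bigoplus_{s\ge\lambda}E_s(\tau)$ is nonzero. This subspace is $\partial$-stable. Its projection to $E_\lambda(\tau)$ is injective and carries $\partial+\lambda\tau$ to $d/d\tau$.

Take a nonzero element of the image with minimal support, scaled to have one coordinate equal to one. Its derivative has smaller support, so the element is constant. Its preimage $v$ satisfies $(\partial+\lambda\tau)v=0$, that is,

$$dv_s/d\tau-(s-\lambda)\tau v_s+(Av)_s=0,\qquad s>\lambda.$$

We argue by induction on $s$. If the components strictly between $\lambda$ and $s$ vanish, then $(Av)_s=(Av_\lambda)_s$ is constant. The rational function $v_s$ has no finite pole, since its derivative would have a pole of higher order. Comparing degrees then gives $v_s=0$ and $(Av_\lambda)_s=0$.

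Hence $v=v_\lambda$ and $Av=0$. The two facts remain true in $E/\mathbb Rv$, so induction on the dimension gives a constant basis.

*Step 2. Any such $v$ satisfies $\langle v,\gamma(0)\rangle\ne0$.*

By separation, $v$ is supported on faces with a common span $L$. A facet of one of these faces bounds exactly two of them, with opposite nonzero coefficients $a_{GF}$. Thus $Av=0$ forces $v$ to take the same value on adjacent faces, and therefore on all faces spanning $L$. Consequently $\langle v,\gamma(0)\rangle$ is a nonzero multiple of $\int_L\exp(-\|z\|^2/2)\,dz$.

*Step 3.* Regard $c$ as an element of $E$ supported on the faces of dimension $d$. Then $f=\langle c,\gamma\rangle$ equals $(2\pi)^{d/2}f_c(\tau\mu)$.

The smallest $\partial$-stable subspace containing $c$ has a basis $c,\partial c,\dots,\partial^{m-1}c$, with $m\le n_T$. The vector $\partial^kc$ is polynomial of degree at most $k$. Relative to the constant basis of Step 1, these vectors therefore have a nonzero polynomial determinant $W$ of degree at most $m(m-1)/2$.

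By Cramer's rule, $Wv=\sum_{k<m}Q_k\partial^kc$ for polynomials $Q_k$. Therefore

$$W\langle v,\gamma\rangle=\sum_{k<m}Q_kf^{(k)}.$$

By Step 2, the left-hand side has order at most $m(m-1)/2$. The order of $f$ is thus at most $m(m-1)/2+m-1<n_T^2$. $\square$

PROOF OF LEMMA 3.1. The compact convex set

$$\Big\{\int_Jp(\tau\mu)k(\tau)\,d\tau:|k|\le1\Big\}$$

has support function $c\mapsto\int_J|f_c(\tau\mu)|\,d\tau$. It therefore contains the ball of radius $\rho(\mu)$ about zero. Since $p$ is Lipschitz, the inequality $C\|\mu-\tilde\mu\|\le\rho(\mu)$ implies

$$\int_Jp(\tau\tilde\mu)\,d\tau=\int_Jp(\tau\mu)\{1+k(\tau)\}\,d\tau$$

for some $|k|\le1$. Summing coordinates gives $\int_Jk=0$. Hence $(1+k)/|J|$ is a probability density and $D(\mu,\tilde\mu)=0$. In all cases, $D(\mu,\tilde\mu)\le C\|\mu-\tilde\mu\|$. $\square$

PROOF OF COROLLARY 3.1. The function $\rho$ is continuous, and it is positive at separated points by Theorem 3.1. Hence $\rho(X\beta)$ is bounded below. Lemma 3.1 gives $\omega(\beta,b)=0$ for $b$ near $\beta$, and Lemma 2.1 applies. $\square$

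PROOF OF THEOREM 3.2. By Lemmas 2.1 and 3.1, it suffices to show

$$(A.2)\qquad P\{\rho(X\beta)\le\delta\}\le C\delta^{\kappa_T}.$$

The vector $X\beta$ has a bounded density on a bounded subset of $V$. We restrict $\mu$ to a ball containing that subset.

*The case $T=2$.* Let $a=\mu_2-\mu_1$ and $H(a)=2\Phi(a/\sqrt2)-1$. The means $f_c(\tau\mu)$ are spanned by $1$ and $H(\tau a)$. The functions $1$ and $H(\tau a)/a$ are linearly independent for every $a$, including the limit $a=0$. Compactness gives $\rho(\mu)\ge c_0|a|$, and (A.2) follows.

*The case $T=3$.* Identify $V$ with $\mathbb C$ so that the six rankings are sectors centered at the angles $m\pi/3$. Let $e_j$ equal $\exp(\mathrm ijm\pi/3)$ on the $m$th sector. As a function of the angle $\varphi$, it has Fourier series

$$e_j=\sum_{k\equiv j\ (\mathrm{mod}\ 6)}s_ke^{\mathrm ik\varphi},\qquad s_k=\frac{\sin(k\pi/6)}{k\pi/6}.$$

Write $\mu=\varepsilon e^{\mathrm i\theta}$. For a standard normal vector shifted by $\tau\mu$, integration in polar coordinates gives

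$$Ee^{\mathrm ik\varphi}=b_{|k|}(\tau\varepsilon)e^{\mathrm ik\theta},\qquad b_k(t)=e^{-t^2/2}\int_0^\infty I_k(rt)\,re^{-r^2/2}\,dr,$$

where $I_k$ is the modified Bessel function. The function $b_k(t)/t^k$ is entire and positive at zero. On bounded sets, it decreases faster than geometrically in $k$.

Consider the real orthogonal basis

$$1,\quad\operatorname{Re}(e^{-\mathrm i\theta}e_1),\quad\operatorname{Re}(e^{-2\mathrm i\theta}e_2),\quad e_3,\quad\operatorname{Im}(e^{-2\mathrm i\theta}e_2),\quad\operatorname{Im}(e^{-\mathrm i\theta}e_1),$$

whose norms do not depend on $\theta$. For $j=1,2$, the mean of $e^{-\mathrm ij\theta}e_j$ is

$$\sum_{m\in\mathbb Z}s_{j+6m}\,b_{|j+6m|}(\tau\varepsilon)\,e^{6\mathrm im\theta}.$$

The mean of $e_3$ is $2\sum_{m\ge0}s_{3+6m}b_{3+6m}(\tau\varepsilon)\cos\{(2m+1)3\theta\}$. Divide the six means, respectively, by

$$1,\quad\varepsilon,\quad\varepsilon^2,\quad\varepsilon^3\cos3\theta,\quad\varepsilon^4\sin6\theta,\quad\varepsilon^5\sin6\theta.$$

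The resulting trigonometric ratios are continuous and of size $O(|m|+1)$. Hence the quotients extend continuously to all $(\tau,\varepsilon,\theta)$ and are entire in $\tau$. Since $s_1,\dots,s_5\neq0$, their orders are exactly $0,1,\dots,5$ for every $(\varepsilon,\theta)$. They are therefore linearly independent on $J$, and compactness gives

$$\rho(\mu)\ge c_0\varepsilon^5|\sin6\theta|.$$

The set where $\varepsilon^5|\sin6\theta|\le\delta$ has area

$$\tfrac12\delta^{2/5}\int_0^{2\pi}|\sin6\theta|^{-2/5}\,d\theta=C\delta^{2/5}.$$

This proves (A.2).

*General $T$.* By Theorem 3.1, the linear map $c\mapsto(f_{c,k}(\mu))_{k<n_T^2}$ is injective at separated $\mu$. Some maximal minor $\Delta(\mu)$ is therefore a nonzero homogeneous polynomial, of degree $\nu\le T!\,n_T^2$. By Cramer's rule,

$$\max_k|f_{c,k}(\mu)|\ge c_0|\Delta(\mu)|\qquad\text{when }\|c\|=1.$$

We now pass from Taylor coefficients to $I=\int_J|f_c(\tau\mu)|\,d\tau$. Expansion in Legendre polynomials shows that the coefficients of a polynomial of degree $m$ are at most $B^{m+1}$ times its $L^1(J)$ norm, for some $B>1$. For complex $\tau$, we have $|f_c(\tau\mu)|\le\exp(|\tau|^2\|\mu\|^2/2)$. The Taylor coefficients thus decrease faster than geometrically, and the remainder after degree $m$ is at most $CB^{-2m}$ on $J$. It follows that

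$$|f_{c,k}(\mu)|\le C(B^mI+B^{-m})\qquad\text{for all }k,m\ge0.$$

Optimizing over $m$ gives $|f_{c,k}(\mu)|\le CI^{1/2}$, so $\rho(\mu)\ge c_0\Delta(\mu)^2$.

After a rotation, $\Delta$ is a constant multiple of a monic polynomial of degree $\nu$ in the first coordinate. If $|\Delta|\le t$, that coordinate lies within $Ct^{1/\nu}$ of a root. Fubini's theorem gives (A.2) with exponent $1/(2\nu)\ge4^{-T}(T!)^{-3}$. $\square$

**Proofs of results stated in Section 4.**

PROOF OF THEOREM 4.1. Constants may now depend on the kernel. Let $\delta=h^q=(Nh^d)^{-1/2}$, and note that $\delta\le h$.

Consider first the maximum score criterion, divided by $N$. Its expectation at $\beta$ exceeds that at $b$ by at least $c_0E[|(x_2-x_1)'\beta|;\,B]$, where $B$ is the event that $(x_2-x_1)'\beta$ and $(x_2-x_1)'b$ differ in sign. By Assumption 2.1(b), this is at least $c_0\|b-\beta\|^2$. The Vapnik–Chervonenkis inequality for half-spaces then gives

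$$P(\|\widetilde\beta-\beta\|>1/\ln N)=O(1/N).$$

Next, put $w=X_ib/h$, so that $X_i\beta=hw+X_i(\beta-b)$. By Definition 4.1,

$$f_{c(w)}(\tau_iX_i\beta)=\tau_ig(w)'X_i(\beta-b)+O\{h^q+(h+\|\beta-b\|)\|\beta-b\|\}.$$

The probability that $w$ lies in the support of the kernel is $O(h^d)$. Hence $E\Psi_N(b)=A(b)(\beta-b)$ up to a remainder of the same order, where

$$A(b)=\frac1{Nh^d}\sum_iE[\tau_iX_i'g(X_ib/h)g(X_ib/h)'X_i]$$

is bounded.

For a unit vector $a\perp b$, the joint density of $(Xb,Xa)$ is bounded below near zero. Thus $a'A(b)a\ge c_0\int\|g\|^2>0$ for small $h$. The component of $\beta-b$ along $b$ has length $\|\beta-b\|^2/2$. For large $N$, we conclude that

$$(A.3)\qquad\|E\Psi_N(b)\|\ge c_0\|b-\beta\|-C\delta\quad\text{if }\|b-\beta\|\le2/\ln N.$$

Also, $\|E\Psi_N(\beta)\|\le C\delta$.

Let $Z=\Psi_N-E\Psi_N$ on $1/2\le\|b\|\le2$, and fix $m>2K$. Each summand in the definition of $\Psi_N$ is bounded, as is $h$ times its derivative. Both vanish outside an event of probability $O(h^d)$. Rosenthal's inequality gives

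$$E\|Z(b)\|^m+h^mE\|\nabla Z(b)\|^m\le C\delta^m.$$

By the Sobolev embedding, $E\sup\|Z\|^m\le C\delta^m$ on each ball of radius $h$ centered on the unit sphere. The unit vectors within $2^jh$ of $\beta$ are covered by $C2^{jK}$ such balls. Therefore

$$\xi=\sup_{\|b\|=1}\frac{\|Z(b)\|}{\delta(1+\|b-\beta\|/h)^{1/2}}$$

satisfies $E\xi^m\le C\sum_{j\ge0}2^{j(K-m/2)}\le C$.

When $\|\widetilde\beta-\beta\|\le1/\ln N$, we have $\|\Psi_N(\widehat\beta)\|\le\|\Psi_N(\beta)\|$. By (A.3), $u=\|\widehat\beta-\beta\|/\delta$ then satisfies $c_0u\le C+2\xi(1+u)^{1/2}$. Hence $u\le C(1+\xi^2)$, and the result follows. $\square$

PROOF OF PROPOSITION 4.1. Let $m=\binom T2$. At the index $\tau w$, the mean of $S_e$ is the odd function $H(\tau a_e)$, with $H(a)=2\Phi(a/\sqrt2)-1$. The coefficient of $\tau^{2k+1}$ in the mean of (4.1) is proportional to

$$\sum_e\frac{a_e^{2k}}{\prod_{\tilde e\ne e}(a_e^2-a_{\tilde e}^2)}.$$

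This divided difference vanishes for $k\le m-2$, which gives order $2m-1$.

The last coordinate of $g$ is $\chi$ times a rational function, so it suffices to show that this function is not identically zero. Take $w_T$ much larger than the other coordinates. Up to the factor $H'(0)$, the function is then the divided difference of

$$z\mapsto z^{-1/2}\prod_{e\not\ni T}(z-a_e^2)^{-1}$$

at the nodes $(w_T-w_s)^2$, $s<T$. To the right of all its singularities, the $j$th derivative of this map has strict sign $(-1)^j$, by Leibniz's rule. The divided difference is therefore nonzero. $\square$

PROOF OF THEOREM 4.2. For a panel of $m$ periods, let $L(m)$ be the largest $L$ such that $c\mapsto(f_{c,k}(\mu))_{k<L}$ is onto $\mathbb R^L$ for some $\mu$. This number is nondecreasing in $m$. Statistics of disjoint sets of periods are independent, so their means multiply. Products of signs of disjoint pairs show that $L(2k)\ge k+1$.

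*Step 1. For $T\ge8$, there is a kernel of order $L(T-6)+3$.*

Split the first six periods into three pairs, with signs $S_1,S_2,S_3$ and nonzero index differences $a_1,a_2,a_3$. The ratio

$$\frac{a_2H(\tau a_1)-a_1H(\tau a_2)}{H(\tau a_1)H(\tau a_2)H(\tau a_3)}$$

is analytic at zero. Choose a rank statistic $U$ of the other periods whose mean has the same first $L(T-6)$ Taylor coefficients. Surjectivity is an open condition, so $U$ can be chosen smoothly on an open set of indices $w$.

The mean of $a_2S_1-a_1S_2-S_1S_2S_3U$ has order at least $L(T-6)+3$. Its gradient at zero is that of the mean of $a_2S_1-a_1S_2$, which is nonzero. Multiplying by a bump function gives the kernel.

It remains to prove that $\ln L(m)\ge(1-o(1))\,m\ln m$.

*Step 2. Many exponentials are limits of means.*

Fix integers $j\ge\ell\ge1$ and consider $j(\ell+2)$ periods. Of these, $j$ are anchors, with indices $w_b$ and latent outcomes $z_b\sim N(\tau w_b,1)$. The others form $j$ clusters. Cluster $s$ has indices $u_s+a\varepsilon$ and latent outcomes $z_{sa}$, for $a=0,\dots,\ell$.

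Let $B=(B_1,\dots,B_j)$ be a list of $\ell$-subsets of the anchors. There are $n=\binom j\ell^j$ such lists. Define the rank statistic

$$U_B=\prod_{s=1}^j\det\big[\,1,\ (1\{z_{sa}>z_b\})_{b\in B_s}\big]_{a=0,\dots,\ell}.$$

Given the anchors, all rows are independent. The conditional mean is thus obtained by replacing each indicator with $\Phi(\tau u_s+\tau a\varepsilon-z_b)$.

Take successive differences of rows and divide by $\varepsilon^{\ell(\ell+1)/2}$. As $\varepsilon\to0$, the $s$th factor tends to

$$\tau^{\ell(\ell+1)/2}\det[\phi^{(a-1)}(\tau u_s-z_b)]_{1\le a\le\ell,\,b\in B_s}=\pm\tau^{\ell(\ell+1)/2}\prod_{b\in B_s}\phi(\tau u_s-z_b)\prod_{\substack{b<\tilde b\\ b,\tilde b\in B_s}}(z_{\tilde b}-z_b),$$

where $\phi=\Phi'$. Now integrate out the anchors by completing squares. The normalized mean of $U_B$ tends to

$$P_B(\tau)\exp(-\lambda_B\tau^2/2).$$

The convergence is locally uniform in complex $\tau$, because $\Phi$ and its derivatives are bounded on horizontal strips.

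Here $\lambda_B$ is the total within-group sum of squares of the groups $\{w_b\}\cup\{u_s:b\in B_s\}$. The polynomial $P_B$ has degree at most $j\ell^2$. Its coefficient of that degree is a nonzero constant times a product of differences of group means. The quadratic form $\lambda_B$ contains the monomial $u_sw_b$ exactly when $b\in B_s$. We can therefore fix $(u,w)$ so that the $\lambda_B$ are distinct and no $P_B$ is zero.

*Step 3. With $\Gamma=n(j\ell^2+1)$,*

$$(A.4)\qquad L(m+j(\ell+2))\ge nL(m)/2\quad\text{whenever }L(m)\ge2\Gamma.$$

Write $L=L(m)$. Adjoin $m$ periods with indices $\varepsilon\mu$, where $\mu$ attains $L$. They provide statistics whose means tend to $\tau^k$, for each $k<L$. Taking products, we obtain the limits

$$\tau^k\quad\text{and}\quad\tau^kP_B(\tau)e^{-\lambda_B\tau^2/2},\qquad k<L.$$

Put $L_0=L-\Gamma\ge L/2$. We show that the span of these limits contains a function of every order below $nL_0$. This suffices, since full rank of the matrix of Taylor coefficients persists for small $\varepsilon$.

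The limits of the second kind with $k<L_0$ span a space of dimension $nL_0$. Its nonzero elements thus have $nL_0$ distinct orders. By Rolle's theorem, a nonzero sum $\sum_iQ_i(t)e^{a_it}$, with real polynomials $Q_i$ and distinct real $a_i$, has fewer than $\sum_i(\deg Q_i+1)$ real zeros, counting multiplicity. Apply this to the even and odd parts, with $t=\tau^2$. All the orders are then below $n(L_0+j\ell^2+1)=nL_0+\Gamma$.

Hence at most $\Gamma$ integers in $[0,nL_0+\Gamma)$ are missed. If $\Gamma\le k<nL_0$, one of $k-\Gamma,\dots,k$ occurs as an order. Multiplying the corresponding function by a power $\tau^i$, with $i\le\Gamma$, gives order $k$ and stays in the span of the limits. The monomials supply the orders below $\Gamma$. This proves (A.4).

*Step 4.* With $j=2$ and $\ell=1$, (A.4) gives $L(m+6)\ge2L(m)$ for large $m$. Thus $L(m)$ grows at least exponentially.

Fix $\ell$ and $\theta\in(0,1)$, and take $j=\lfloor m/\ln^2m\rfloor$. Then $\ln n\sim\ell j\ln m=o(m)$, so $L(\lceil\theta m\rceil)\ge2\Gamma$ for large $m$. Starting from $\lceil\theta m\rceil$ periods, we may apply (A.4) a total of $(1-\theta+o(1))m/\{j(\ell+2)\}$ times. This gives

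$$\ln L(m)\ge(1-\theta+o(1))\frac{\ell}{\ell+2}\,m\ln m.$$

Let $\theta\to0$ and $\ell\to\infty$. Finally, for each $T$, use this kernel or (4.1), whichever has the higher order. $\square$

**Proofs of results stated in Section 5.**

PROOF OF THEOREM 5.1. Part (a) follows from Theorems 3.2 and 4.1 and Proposition 4.1. Part (b) follows from Theorems 3.2, 4.1 and 4.2, with

$$\underline\epsilon_T=\frac{\kappa_T}{2(2+\kappa_T)},\qquad\overline\epsilon_T=\frac{T-1}{2(2q_T+T-1)}.$$

For part (c), integrate $D(X\beta,Xb)^2$ over the ball with respect to Lebesgue measure. By rotation invariance, the result is a function $W(\delta)$ of $\delta=\|\beta-b\|$, and $\omega^2\asymp W$. Comparing the probabilities of $y_2>y_1$ where the two index differences have opposite signs gives $W(\delta)\ge c_0\delta^3$.

The function $D$ is subanalytic on compact boxes, because $p$ is analytic and each point of $\mathcal C(\mu)$ is a mixture of at most $T!$ points $p(\tau\mu)$. By [7], the volumes of a bounded globally subanalytic family of sets are given by a polynomial in globally subanalytic functions and their logarithms. Apply this to the region under the graph of $D^2$, and expand in Puiseux series. We obtain

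$$W(\delta)\sim c_0\delta^{1/r}|\ln\delta|^k\qquad\text{as }\delta\to0,$$

for a rational $r>0$ and an integer $k\ge0$. Lemma 2.1 gives $R_N\ge c_0N^{-r}(\ln N)^{-kr}$.

For the upper bound, take a $1/N$-net of the sphere with at most $CN^K$ points. For net points $b$ and $\tilde b$, let $a_i\in\mathcal C(X_ib)$ and $\tilde a_i\in\mathcal C(X_i\tilde b)$ be a closest pair. Put $v_i=\tilde a_i-a_i$ and

$$\Lambda_i=(v_i)_{M_i}-v_i'(a_i+\tilde a_i)/2.$$

Say that $\tilde b$ beats $b$ if $\sum_i\Lambda_i\ge0$. Of any two points, at least one beats the other. The estimator is a net point that minimizes the greatest distance to a point that beats it.

Let $b$ be the net point nearest to $\beta$. Then $|\Lambda_i|\le2\|v_i\|$, and convexity gives

$$E[\Lambda_i\mid X_i]\le-\|v_i\|^2/2+C/N.$$

By Bernstein's inequality, $\tilde b$ beats $b$ with probability at most $\exp\{-c_0N\omega^2(b,\tilde b)\}$ once $N\omega^2\ge C$. With probability at least $1-1/N$, every point that beats $b$ therefore has $\omega^2\le C\ln N/N$, and so lies within $C(\ln N/N)^r$ of $b$.

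The estimator either beats $b$ or is beaten by it. In both cases, its definition places it within the same distance of $b$. Thus $R_N\le C(\ln N/N)^r$. Part (b) implies $r<1/2$. $\square$
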